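# Efficient classification of quantum data with quantum kernels: a proof by deleting a few states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifying quantum states from measured fidelities is useful only if the numbers of training states and measurement shots remain moderate. Anai *et al.* recently proved that both are polynomial in the system size for a support vector machine with the quantum radial basis function kernel, under a margin condition on the data. Their proof rests on Rademacher complexity theory, the representer theorem, and Lagrange duality. Here, we give a short proof that needs none of these tools. Deleting a few training states barely changes the classifier, apart from its intercept. Consequently, only a small fraction of a sample can belong to a deleted group on which the classifier fails throughout, and Markov's inequality turns this count into the learning guarantee. The only concentration result we import is Hoeffding's lemma, used for shot noise. We recover the theorem for the same algorithm and the same explicit parameters. The proof also lowers the training cost for $N$ states from $O(N^4\log N)$ to $O(N^2\log N)$ shots, and the dependence of the sample size on the target error from $\varepsilon^{-2}$ to $\varepsilon^{-1}$.

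## I. Introduction

Quantum kernel methods train a classical classifier on similarities measured by a quantum device [1, 2]. A guarantee for such a method must account for both the finite number of training states and the finite number of shots behind each similarity. The effect of shot noise on a support vector machine (SVM) has been studied in several settings [3–6]. Anai *et al.* [7] controlled both errors for quantum data and obtained polynomial resource bounds from a margin condition.

Their proof, the only one of this theorem that we know, bounds the expected loss uniformly over a ball of functions. It imports the Rademacher uniform law of large numbers, which rests on symmetrization and McDiarmid's inequality, together with Talagrand's contraction lemma and a complexity bound for Hilbert-space balls. It also uses the representer theorem and Lagrange duality to locate the optimal coefficients.

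Algorithmic stability offers a way to avoid uniform bounds [8]. The intercept of an SVM is unstable, however, and Hush, Scovel, and Steinwart [9] developed a theory of partially stable algorithms to accommodate it. A separate line of work expresses the moments of the error through groups of held-out points [10–12]. The closest to ours is the work of Hanneke and Kontorovich [12], who count the failing groups by an entropy induction. They treat the exact hard-margin SVM without an intercept, so their result does not cover the algorithm of Ref. [7].

Here, we prove the theorem of Ref. [7] by joining these two known ideas with a short counting argument. For the regularized SVM, all failing groups lie in one small subset of the sample. We bound this subset by comparing states with the same label, so that the intercept cancels. No uniform bound and no concentration inequality for the training sample are needed.

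## II. Learning guarantee for quantum data

The classifier is an SVM with the quantum radial basis function (RBF) kernel $k=\exp[-(1-F)/\sigma^2]$, where $F$ is the fidelity between two pure states. All fidelities used in training and prediction are estimated from finitely many shots.

The assumption on the data concerns $M$ representatives of one class. Each state of that class has kernel value at least $\kappa$ with some representative. No state of the other class has kernel value above $\varepsilon_{\rm sep}$ with any of them. The margin is $\eta=\kappa/M-\varepsilon_{\rm sep}$.

**Theorem 1** (Anai *et al.* [7]). *Let the training and test states be independent samples from one distribution. Assume that $\eta$ is at least an inverse polynomial in the system size $m$, and that the represented class does not collapse onto its representatives. Then polynomially many training states and shots in $m$ suffice for the SVM to reach any fixed accuracy and confidence.*

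Supplementary Theorem S1 is the formal version. It contains the formal theorem of Ref. [7], with its explicit parameters, as a special case. For misclassification probability $\varepsilon$, the resources compare as follows, up to constant and logarithmic factors.

| | Ref. [7] | Present proof |
|---|---|---|
| Training states | $\eta^{-2}\varepsilon^{-2}$ | $\eta^{-2}\varepsilon^{-1}$ |
| Shots for training | $\sigma^{-4}\eta^{-12}\varepsilon^{-12}$ | $\sigma^{-4}\eta^{-12}\varepsilon^{-6}$ |
| Shots per prediction | $\sigma^{-4}\eta^{-6}\varepsilon^{-4}$ | $\sigma^{-4}\eta^{-6}\varepsilon^{-3}$ |

## III. Idea of the proof: deletion of a few states

Let $\delta$ be the allowed failure probability, and draw $N+r$ states with $r$ of order $\log(2/\delta)$. Call a group of $r$ states *bad* if the SVM trained on the other $N$ states scores every member of the group poorly.

Deleting $r$ states changes the score only slightly, apart from an additive constant. All the trained classifiers therefore order the states of a given class in nearly the same way. Among the states of this class that occur in bad groups, take the best-placed one. Some classifier scores it poorly, so the same classifier scores all the others rather poorly too. That classifier has a small training loss, so there are few such states.

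The bad groups thus lie within a fraction $\varepsilon/15$ of the sample, and a random group is bad with probability at most $(\varepsilon/15)^r$. This probability is also the $r$th moment of the rate of poor scores on unseen states. Markov's inequality then bounds that rate with high confidence.

## IV. Conclusion and outlook

We have derived the guarantee of Ref. [7] from convexity, a count of deleted states, and Hoeffding's lemma. The algorithm and the assumptions are unchanged, so the smaller resource bounds apply wherever the original theorem does, including the ideal stellar-rank tasks of Ref. [7]. We have not optimized the constants, and we do not claim that the exponents are sharp. Finding the best dependence of the shot count on the margin is a natural next step.

---

# Supplementary Information

## A. LEARNING PROBLEM AND ALGORITHM

This section specifies the setting and the algorithm, both of which are those of Ref. [7].

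*Kernel.* Let $\mathcal X$ be a measurable space of pure-state density operators, with measurable fidelity $F(x,x')=\operatorname{Tr}(xx')$. For $\sigma>0$, set
$$
h(q)=e^{-(1-q)/\sigma^2},\qquad k(x,x')=h(F(x,x')).
$$
The function $h$ is $\sigma^{-2}$-Lipschitz on $[0,1]$. The kernel $k$ is positive semidefinite (PSD), being a power series in the PSD kernel $F$ with positive coefficients. Let $\mathcal H$ be its reproducing kernel Hilbert space and $\phi(x)=k(\cdot,x)$, so that $u(x)=\langle u,\phi(x)\rangle$ for $u\in\mathcal H$. Since $\|\phi(x)\|=1$ and $\|\phi(x)-\phi(x')\|^2=2-2k(x,x')\le2$,
$$
|u(x)|\le\|u\|,\qquad |u(x)-u(x')|\le\sqrt2\,\|u\|. \tag{A1}
$$

*Data.* Let $P$ be a distribution on $\mathcal X\times\{-1,+1\}$ under which both labels have positive probability. Let $\mathcal S_{\pm1}\subset\mathcal X$ be measurable sets with $X\in\mathcal S_Y$ almost surely. We assume that there are a label $y_\star$, representatives $a_1,\dots,a_M\in\mathcal S_{y_\star}$, and numbers $\kappa\in[0,1]$ and $\varepsilon_{\rm sep}\in[0,1)$ such that
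$$
\max_jk(x,a_j)\ge\kappa\quad(x\in\mathcal S_{y_\star}),\qquad
\max_jk(x,a_j)\le\varepsilon_{\rm sep}\quad(x\in\mathcal S_{-y_\star}). \tag{A2}
$$
We also assume that $\eta=\kappa/M-\varepsilon_{\rm sep}\ge\eta_0$ for a known $\eta_0>0$. In particular, $\eta_0\le1$.

*Training.* Fix $\varepsilon,\delta\in(0,1)$, draw $N$ independent samples $(X_i,Y_i)$ from $P$, and set
$$
\lambda=\frac{\eta_0^2\varepsilon}{256},\qquad B=\frac2{\eta_0},\qquad C=\frac1{\lambda N}. \tag{A3}
$$
For $i\le j$, let $\overline F_{ij}=\overline F_{ji}$ be the mean of $S_{\rm train}$ binary outcomes which, given the sample, are independent with expectation $F(X_i,X_j)$. Let $G_{ij}=k(X_i,X_j)$ be the exact Gram matrix. Let $G_{\rm imp}$ be the Frobenius-norm projection of the matrix $(h(\overline F_{ij}))$ onto a fixed closed convex set of symmetric PSD matrices that contains every possible $G$.

The algorithm returns any measurable minimizer $(\widetilde\theta,\widetilde b)$ of $J(\cdot\,;G_{\rm imp})$, where
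$$
J(\theta,b;G)=\frac\lambda2\theta^\top G\theta+\frac1N\sum_{i=1}^N\max\{1-Y_i((G\theta)_i+b),0\},
$$
subject to $0\le Y_i\theta_i\le C$ for all $i$ and $|b|\le B$. A *run* consists of the training sample and its measurement outcomes.

*Prediction.* Given the run and a test state $x$, let $\widehat F_i(x)$ be the mean of $S_{\rm pred}$ independent outcomes in $[0,1]$ with expectation $F(x,X_i)$. The trained score and its measured version are
$$
\widetilde g(x)=\sum_{i=1}^N\widetilde\theta_i\,k(x,X_i)+\widetilde b,\qquad
\widehat g(x)=\sum_{i=1}^N\widetilde\theta_i\,h(\widehat F_i(x))+\widetilde b.
$$
The predicted label is the sign of $\widehat g(x)$, and a zero score counts as an error.

## B. FORMAL GUARANTEE AND ELEMENTARY PROOF OF THEOREM 1

This section proves Theorem S1 and deduces Theorem 1. We retain three elementary steps from Ref. [7] and reprove them: the explicit separator, the error bound for the projected Gram matrix, and the bounds on $\sigma$.

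Put $r=\lceil\frac12\log(2/\delta)\rceil$, where $\log$ is the natural logarithm. The lemmas below assume that
$$
N\ge\frac{5r}{\lambda},\qquad
S_{\rm train}\ge\frac{4800^2}{2\sigma^4\lambda^4}\log\frac{2N(N+1)}\delta,\qquad
S_{\rm pred}\ge\frac6{\sigma^4\lambda^2}\log\frac4\varepsilon. \tag{B1}
$$

Hoeffding's lemma [13] states that $\mathbb E e^{s(W-\mathbb EW)}\le e^{s^2/8}$ for all real $s$ if $W$ takes values in an interval of length one. Suppose that each of $Z_1,\dots,Z_n$ is a centered mean of $S$ independent variables of this kind. The $Z_i$ may depend on one another. By convexity, $\mathbb E\exp(\frac sn\sum_i|Z_i|)\le\frac1n\sum_i\mathbb Ee^{s|Z_i|}\le2e^{s^2/(8S)}$. Markov's inequality with $s=4Sa$ gives
$$
\Pr\Bigl(\frac1n\sum_{i=1}^n|Z_i|>a\Bigr)\le2e^{-2Sa^2}\qquad(a>0). \tag{B2}
$$

### 1. Training from measured fidelities

We first study the SVM with the exact kernel, then show that measured fidelities give nearly the same solution, and finally count the bad groups.

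#### a. The exact solution and its stability

A *score* is a pair $(f,b)\in\mathcal H\times[-B,B]$, written $g=f+b$. For a finite family $(X_i,Y_i)_{i\in I}$ with $X_i\in\mathcal S_{Y_i}$, define
$$
\ell_i(g)=\max\{1-Y_ig(X_i),0\},\qquad Q_I(g)=\tfrac12\|f\|^2+C\sum_{i\in I}\ell_i(g).
$$
The constant $C$ is that of Eq. (A3), whatever the size of $I$. Each loss $\ell_i$ is a convex, 1-Lipschitz function of $g(X_i)$.

**Lemma 1** (Exact solution). *The objective $Q_I$ has a minimizer $g_I=f_I+b_I$ with $f_I$ in the set $K=\{\sum_{i\in I}\theta_i\phi(X_i):0\le Y_i\theta_i\le C\}$. Moreover, $Q_I(g_I)\le2/\eta_0^2$, and every score $g=f+b$ satisfies*
$$
Q_I(g)\ge Q_I(g_I)+\tfrac12\|f-f_I\|^2. \tag{B3}
$$

*Proof.* Given $f$, let $w$ be the nearest point of the compact convex set $K$. Then $\langle f-w,v\rangle\le\langle f-w,w\rangle$ for all $v\in K$. Maximizing over $v$ gives the middle inequality in
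$$
C\sum_{i\in I}[\ell_i(w+b)-\ell_i(f+b)]
\le C\sum_{i\in I}\max\{Y_i(f-w)(X_i),0\}
\le\langle f-w,w\rangle
\le\tfrac12\|f\|^2-\tfrac12\|w\|^2 .
$$
Thus $Q_I(w+b)\le Q_I(f+b)$, so a minimizer over the compact set $K\times[-B,B]$ minimizes over all scores.

For $0<s<1$, minimality and convexity of the losses give
$$
Q_I(g_I)\le Q_I((1-s)g_I+sg)\le(1-s)Q_I(g_I)+sQ_I(g)-\tfrac12s(1-s)\|f-f_I\|^2 .
$$
Rearranging, dividing by $s$, and letting $s\to0$ yields Eq. (B3).

Finally, $\mu=\frac1M\sum_j\phi(a_j)$ has norm at most one. By Eq. (A2) and $k\ge0$, it is at least $\varepsilon_{\rm sep}+\eta$ on $\mathcal S_{y_\star}$ and at most $\varepsilon_{\rm sep}$ on $\mathcal S_{-y_\star}$. Hence $\frac{2y_\star}\eta(\mu-\varepsilon_{\rm sep}-\frac\eta2)$ has zero loss and intercept in $[-B,B]$. Its objective is at most $2/\eta_0^2$. ∎

The next lemma is a partial stability property in the spirit of Ref. [9]. We prove it by the usual comparison of two minimizers [8], after shifting their intercepts toward each other.

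**Lemma 2** (Stability apart from the intercept). *For disjoint $I$ and $D$, we have $\|f_{I\cup D}-f_I\|\le\sqrt2\,C|D|$.*

*Proof.* Write $g=f+b$ for $g_I$ and $g'=f'+b'$ for $g_{I\cup D}$, and let $d=\|f'-f\|$. By Eq. (A1), the number $b'-b$ and all values of $g'-g$ lie in a closed interval of length at most $\sqrt2d$. Let $t$ be the point of this interval nearest to zero.

Then $g+t$ and $g'-t$ are scores, since their intercepts lie between $b$ and $b'$. They lie pointwise between $g$ and $g'$, and their sum is $g+g'$. Convexity therefore gives $\ell_i(g+t)+\ell_i(g'-t)\le\ell_i(g)+\ell_i(g')$. Applying Eq. (B3) twice, and then this inequality for $i\in I$, we obtain
$$
\begin{aligned}
d^2&\le[Q_I(g'-t)-Q_I(g)]+[Q_{I\cup D}(g+t)-Q_{I\cup D}(g')]\\
&\le C\sum_{i\in D}[\ell_i(g+t)-\ell_i(g')]\le\sqrt2\,C|D|\,d .
\end{aligned}
$$
The last step uses $|g'-g-t|\le\sqrt2d$. ∎

#### b. Effect of shot noise on the solution

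Call a run *accurate* if $|\overline F_{ij}-F(X_i,X_j)|\le\sigma^2\lambda^2/4800$ for all $i,j$. We bound the resulting change of the objective in Euclidean norms, as Ref. [6] does for the dual objective. This saves the factor $N^2$ in the shot count.

**Lemma 3** (Near-optimality). *A run is accurate with probability at least $1-\delta/2$. An accurate run on the index set $I=\{1,\dots,N\}$ satisfies $Q_I(\widetilde g)\le Q_I(g_I)+1/1600$.*

*Proof.* The first claim follows from Eq. (B1), Eq. (B2) with $n=1$ applied conditionally on the sample, and a union bound over the $N(N+1)/2$ pairs.

Projection onto a closed convex set containing $G$ does not increase the distance to $G$. In an accurate run, $\Delta=G_{\rm imp}-G$ therefore has Frobenius norm at most $N\lambda^2/4800$. Every feasible $\theta$ has $\|\theta\|_2\le C\sqrt N$, so
$$
\frac{|J(\theta,b;G_{\rm imp})-J(\theta,b;G)|}\lambda
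\le\tfrac12|\theta^\top\Delta\theta|+C\sqrt N\,\|\Delta\theta\|_2
\le\tfrac32C^2N\|\Delta\|_F\le\frac1{3200}.
$$
The output thus minimizes $J(\theta,b;G)/\lambda=Q_I(\sum_i\theta_i\phi(X_i)+b)$ over the feasible set to within $1/1600$. By Lemma 1, the minimum is $Q_I(g_I)$. ∎

#### c. Counting the bad groups

Let $p$ be the probability, given the run, that an independent test point $(X,Y)\sim P$ has $Y\widetilde g(X)\le3/10$. The moment identity that opens the next proof is the one used in Refs. [10–12].

**Lemma 4** (Generalization). *The probability that the run is accurate and $p>\varepsilon/2$ is at most $\delta/2$.*

*Proof.* Draw $N+r$ independent samples from $P$. Almost surely, $X_i\in\mathcal S_{Y_i}$ for all of them. For each set $D$ of $r$ indices, train on the other $N$ samples with fresh measurements, and call the resulting score $\widetilde g_D=\widetilde f_D+\widetilde b_D$. Call $D$ *bad* if this run is accurate and $Y_i\widetilde g_D(X_i)\le3/10$ for every $i\in D$. The samples in $D$ are independent of one another and of this run, so
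$$
\Pr(D\text{ is bad})=\mathbb E[p^r\mathbf 1_{\rm accurate}]\qquad\text{for every }D. \tag{B4}
$$

Let $f_*+b_*$ be the exact solution on all $N+r$ samples. Suppose that $D$ is bad, with complement $I$. Lemma 3 and Eq. (B3) give $\|\widetilde f_D-f_I\|\le\sqrt2/40$. Lemma 2 and $Cr\le1/5$ give $\|f_I-f_*\|\le\sqrt2/5$. Hence
$$
\sqrt2\,\|\widetilde f_D-f_*\|\le\tfrac9{20}. \tag{B5}
$$

Let $U_y$ be the set of indices with label $y$ that belong to some bad set. If $U_y$ is nonempty, choose $i\in U_y$ maximizing $yf_*(X_i)$, and choose a bad set $D\ni i$. For every $j\in U_y$, Eqs. (A1) and (B5) give
$$
y\widetilde g_D(X_j)\le y\widetilde g_D(X_i)+y[f_*(X_j)-f_*(X_i)]+\tfrac9{20}\le\tfrac3{10}+\tfrac9{20}=\tfrac34 .
$$
Each $j\in U_y\setminus D$ therefore contributes at least $C/4$ to the objective $Q_I(\widetilde g_D)$. By Lemmas 1 and 3, this objective is at most $2/\eta_0^2+1/1600$. Using $r\le\lambda N/5$ and $\lambda\le\varepsilon/256$, we find
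$$
|U_y|\le r+4\lambda N\Bigl(\frac2{\eta_0^2}+\frac1{1600}\Bigr)\le\frac{\varepsilon N}{32}+\frac{\lambda N}4\le\frac{\varepsilon N}{30}.
$$

All bad sets lie in $U=U_{+1}\cup U_{-1}$. The fraction of sets $D$ that are bad is thus at most
$$
\binom{|U|}r\Big/\binom{N+r}r\le\Bigl(\frac{|U|}{N+r}\Bigr)^r\le\Bigl(\frac\varepsilon{15}\Bigr)^r .
$$
Averaging Eq. (B4) over $D$ gives $\mathbb E[p^r\mathbf 1_{\rm accurate}]\le(\varepsilon/15)^r$. By Markov's inequality, the probability in the lemma is at most $(2/15)^r\le e^{-2r}\le\delta/2$. ∎

### 2. Prediction from measured fidelities

It remains to control the shot noise in the evaluation of the trained score.

**Lemma 5** (Prediction noise). *For every run and every test state $x$, the prediction measurements give $|\widehat g(x)-\widetilde g(x)|>3/10$ with probability at most $\varepsilon/2$.*

*Proof.* Since $|\widetilde\theta_i|\le C$ and $h$ is $\sigma^{-2}$-Lipschitz,
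$$
|\widehat g(x)-\widetilde g(x)|\le\frac1{\lambda\sigma^2}\cdot\frac1N\sum_{i=1}^N|\widehat F_i(x)-F(x,X_i)| .
$$
By Eqs. (B2) and (B1), the right-hand side exceeds $3/10$ with probability at most $2\exp(-\frac9{50}S_{\rm pred}\lambda^2\sigma^4)\le\varepsilon/2$. ∎

### 3. Formal theorem and derivation of Theorem 1

Training uses $T_{\rm train}=\frac12N(N+1)S_{\rm train}$ shots, and one prediction uses $T_{\rm pred}=NS_{\rm pred}$ shots. The notation $\widetilde O$ hides logarithmic factors in $1/\eta_0$, $1/\varepsilon$, and $1/\delta$.

**Theorem S1** (Learning and prediction with finitely many shots). *In the setting of Sec. A, suppose that Eq. (B1) holds. Then, with probability at least $1-\delta$ over the run,*
$$
\Pr(Y\widehat g(X)\le0)\le\varepsilon,
$$
*where the inner probability is over an independent test point and the prediction measurements. Both of the following choices satisfy Eq. (B1).*

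*(i) The choice of Ref. [7], which, with $\xi=\lambda\varepsilon/384$, is*
$$
N=\left\lceil\frac{64}{\varepsilon^2}\Bigl(1+\frac{2(1+\sqrt2)}{\eta_0}\Bigr)^2\Bigl(2+\sqrt{\tfrac12\log\tfrac2\delta}\Bigr)^2\right\rceil,
$$
$$
S_{\rm train}=\left\lceil\frac{N^2}{2\sigma^4\xi^2}\log\frac{2N(N+1)}\delta\right\rceil,\qquad
S_{\rm pred}=\left\lceil\frac2{\sigma^4\lambda^2}\log\frac{4N}\varepsilon\right\rceil .
$$
*It has $N=\widetilde O(\eta_0^{-2}\varepsilon^{-2})$, $T_{\rm train}=\widetilde O(\sigma^{-4}\eta_0^{-12}\varepsilon^{-12})$, and $T_{\rm pred}=\widetilde O(\sigma^{-4}\eta_0^{-6}\varepsilon^{-4})$.*

*(ii) The smallest integers allowed by Eq. (B1). They have $N=\widetilde O(\eta_0^{-2}\varepsilon^{-1})$, $T_{\rm train}=\widetilde O(\sigma^{-4}\eta_0^{-12}\varepsilon^{-6})$, and $T_{\rm pred}=\widetilde O(\sigma^{-4}\eta_0^{-6}\varepsilon^{-3})$.*

*Proof.* By Lemmas 3 and 4, $p\le\varepsilon/2$ with probability at least $1-\delta$. A misclassification requires either $Y\widetilde g(X)\le3/10$ or $|\widehat g(X)-\widetilde g(X)|>3/10$. By Lemma 5, its probability is at most $p+\varepsilon/2$. This proves the guarantee.

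For choice (i), Eq. (A3) gives
$$
\lambda N\ge(1+\sqrt2)^2\bigl(4+\tfrac12\log\tfrac2\delta\bigr)\ge\max\{5r,20\},
$$
so the first condition in Eq. (B1) holds. The second follows from $N/\xi\ge384\lambda N/\lambda^2\ge4800/\lambda^2$. The third follows from $N\ge16/\varepsilon^2$, which gives $4N/\varepsilon\ge(4/\varepsilon)^3$.

For the resource bounds, $k\ge e^{-1/\sigma^2}$ and Eq. (A2) imply $\lambda\le\eta_0\le1-e^{-1/\sigma^2}\le\sigma^{-2}$. All quantities being rounded up therefore exceed one, and rounding costs at most a factor of two. We obtain $T_{\rm train}=\widetilde O(N^4\sigma^{-4}\xi^{-2})$ in case (i), $T_{\rm train}=\widetilde O(N^2\sigma^{-4}\lambda^{-4})$ in case (ii), and $T_{\rm pred}=\widetilde O(N\sigma^{-4}\lambda^{-2})$ in both cases. Substituting $N$, $\lambda$, and $\xi$ completes the proof. ∎

For fixed $\sigma,\eta_0,\varepsilon,\delta$ and growing $N$, Eq. (B1) is met with $T_{\rm train}=O(N^2\log N)$ and $T_{\rm pred}=O(N)$. As in Ref. [7], unbiased outcomes in an interval of length $L$, such as those of the SWAP test, are also covered. Multiplying the shot counts by $L^2$ restores Eq. (B2), and clipping the estimates to $[0,1]$ cannot increase their errors.

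To deduce Theorem 1, consider problems indexed by the system size $m$, with $\eta\ge\eta_0=\Omega(m^{-\nu})$ for a constant $\nu\ge0$. The no-collapse assumption means that some $x\in\mathcal S_{y_\star}$ satisfies $F(x,a_j)\le1-c$ for all $j$, with $c>0$ independent of $m$. Equation (A2) at this $x$ gives $\eta_0\le\kappa\le e^{-c/\sigma^2}$, so $\sigma^{-2}\le c^{-1}\log(1/\eta_0)=O(1+\log m)$. Choice (i) now gives the polynomial bounds of Ref. [7], and choice (ii) gives
$$
N=\widetilde O(m^{2\nu}\varepsilon^{-1}),\qquad
T_{\rm train}=\widetilde O(m^{12\nu}\varepsilon^{-6}),\qquad
T_{\rm pred}=\widetilde O(m^{6\nu}\varepsilon^{-3}).
$$
This proves Theorem 1. ∎
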